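# Qubits through Overloaded Queues: How Much Capacity Scheduling Can Recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Jagannathan and Mandayam found the capacity of a first-in-first-out queue whose qubits are erased at rate $\kappa$ while they wait. Even at the best Poisson arrival rate, this capacity falls short of the service rate by order $\sqrt\kappa$. We determine how much of the loss scheduling can remove. The server may idle, reorder and discard by any causal, non-preemptive rule that does not inspect the qubits. Codewords are product states, the buffer is unlimited, and service times have a finite fourth moment.

If the arrival rate is at most the service rate, no rule improves on the order $\sqrt\kappa$. If the arrival rate is fixed above the service rate and the receiver has no timestamps, the least loss has exact order $\kappa^{2/3}/\log^{1/3}(1/\kappa)$. We also find its dependence on the arrival rate and the service variance, up to constant factors. For exponential service, the order in $\kappa$ is unchanged if the receiver knows only the arrival times or only the departure times. It drops to $\kappa$ if the receiver knows both.

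## I. Introduction

A qubit that waits for a busy processor loses coherence. Chatterjee, Jagannathan and Mandayam [1] quantified the effect on communication. In their erasure queue-channel, qubits arrive at Poisson rate $\lambda<1$ to a first-in-first-out (FIFO) server of unit rate. A qubit that waits for time $W$ is erased with probability $1-e^{-\kappa W}$. They showed that the capacity is $\lambda\mathbf E[e^{-\kappa W}]$ bits/sec, whether or not the receiver has timestamps.

The best arrival rate balances idleness against decoherence. Let the service time $S$ have variance $\sigma^2$, and put $\alpha=(1-\mathbf Ee^{-\kappa S})/\kappa$. Then [1, Theorem 3] gives the optimal capacity
$$\big(1+\sqrt{1-\alpha}\big)^{-2}=1-(1+o(1))\sqrt{2(1+\sigma^2)\kappa}\qquad(\kappa\to0).\tag{1}$$
This formula counts only the wait before service. Including the service time changes it by $O(\kappa)$.

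We ask whether the square root in (1) is forced by decoherence or is an effect of FIFO service. An obvious remedy is to overload the queue and always serve the newest qubit. The server is then busy and its qubits are fresh. However, a receiver without timestamps no longer knows which qubits it has received.

Between these two extremes lie many strategies. The server can discard in bursts or permute the qubits, and the sender can insert markers or repeat symbols. We bound all such strategies at once, and construct one that meets the bound.

### A. Related Literature

The capacity formula of [1] was extended to entangled codewords in [2] and to unital qubit noise in [3]. Capacity-achieving codes were given in [4]. In these works the queue is stable and every qubit is served. To our knowledge, (1) is the best rate previously shown for Poisson arrivals without feedback or timestamps.

Chandra, Dai and Towsley [5] proved that last-in-first-out service with push-out maximizes average teleportation fidelity among work-conserving policies. That criterion does not charge for telling the receiver which qubit was served. Priyanka, Chatterjee and Kalyani [6] control qubit generation using feedback from the buffer, which our sender does not have.

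Closest on the classical side, Diggavi and Grossglauser [7] studied the deletion channel created by a finite buffer. Their dropping rule is fixed and their symbols do not decay. The idea that small delay has a price in protocol information is due to Gallager [8].

We use three known devices. The bound on timing information by idle time comes from Anantharam and Verdú [9]. Pulse-position signalling is the standard way to use rare, costly symbols [10]. We also use the swap test [11]. Causal quantization of random processes is studied, under other criteria, in [12], [13].

### B. Contributions

Call one minus the capacity the *loss*. We allow every causal, non-preemptive discipline that does not inspect the qubits, all product-state codewords, and all joint measurements. For a service law with finite fourth moment, the least loss as $\kappa\to0$ is as follows.

| Arrival rate | Times known to the receiver | Order of the least loss |
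|---|---|---|
| best $\lambda\le1$ | any | $\kappa^{1/2}$ |
| fixed $\lambda>1$ | none | $\kappa^{2/3}/\log^{1/3}(1/\kappa)$ |
| fixed $\lambda>1$, exponential service | arrivals only, or departures only | $\kappa^{2/3}/\log^{1/3}(1/\kappa)$ |
| fixed $\lambda>1$ | arrivals and departures | $\kappa$ |

The second row is the main result. Theorem 1 gives it uniformly in $\lambda$, for $\lambda$ bounded away from one. The lower bound shows that near full rate each qubit is, locally in time, usable in only one output position. The matching discipline reports its decisions by deliberately serving qubits that have already decohered.

## II. System Model

### A. Queuing Discipline

Qubits arrive at the points $\mathbf A=(A_1,A_2,\dots)$ of a Poisson process $N$ of rate $\lambda$, and enter an unlimited, initially empty buffer. We call the $i$th service *slot $i$*. Slot durations $S_i>0$ are i.i.d. and independent of the arrivals, with mean $1$ and variance $\sigma^2$. We fix $\beta\ge1$ such that
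$$\sigma^2\le\beta,\qquad \mathbf E(S-1)^4\le\beta\sigma^4.\tag{2}$$
Such a $\beta$ exists for every law with finite fourth moment, including the deterministic one.

Slot $i$ begins at time $B_i\ge D_{i-1}$ and ends at $D_i=B_i+S_i$, where $D_0=0$. It serves a previously unserved qubit $\Pi(i)$ with $A_{\Pi(i)}\le B_i$.

A *discipline* chooses $B_i$ and $\Pi(i)$ causally, with the help of independent private randomness $U$. Precisely, given $(U,S_1,\dots,S_{i-1})$, the time $B_i$ is a stopping time of the arrival process, and $\Pi(i)$ is determined by the arrivals up to $B_i$. A qubit is discarded by never serving it. The discipline sees neither the states of the qubits nor whether they have been erased.

### B. Error Model

Put $W_i=D_i-A_{\Pi(i)}$. Given the evolution of the queue, slot $i$ is erased with probability $1-e^{-\kappa W_i}$, independently across slots. Throughout, $0<\kappa\le1/2$.

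Let $V$ denote the first $n$ served qubits, in order of service and before erasure. Let $\mathcal E\subseteq\{1,\dots,n\}$ be the set of erased slots. The output $Y$ is $V$ with the qubits in $\mathcal E$ replaced by an orthogonal state $|?\rangle$.

The receiver also gets timing information $T$, which is nothing, $\mathbf A$, $D^n=(D_1,\dots,D_n)$, or both $\mathbf A$ and $D^n$. As in [1], there is no feedback and the message does not affect the timing. Hence $(\Pi,\mathcal E,T)$ is independent of the message.

We write $\log$ for the base-2 logarithm, $H$ for von Neumann or Shannon entropy, and $\mathsf D$ for relative entropy. Standard entropy inequalities are used as in [14]. Constants hidden in $\lesssim,\gtrsim,\asymp$ depend only on $\beta$ and, where it appears, on $\lambda_0$.

## III. Capacity of the Scheduled Queue-channel

### A. Definitions and Capacity Bounds

**Definition 1.** A *code* of length $n$ consists of a discipline, a finite message set $\mathcal M$, a pure product codeword $\psi_{M,1}\otimes\psi_{M,2}\otimes\cdots$ for each $M\in\mathcal M$, and a decoding measurement on $Y$ that may depend on $T$. The message is uniform, and the $j$th arrival is prepared in the state $\psi_{M,j}$. The rate is $\log|\mathcal M|/\mathbf ED_n$.

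Separable mixed codewords add nothing, because the error probability is linear in each codeword.

**Definition 2.** A number $R$ is *achievable* if there are codes of rate at least $R$ with $n\to\infty$ and vanishing error probability. The capacity $C_T$ is the supremum of achievable numbers. For the four choices of $T$ we write $C_\emptyset$, $C_A$, $C_D$ and $C_{AD}$.

For $v\ge0$, define
$$\delta(v)=\kappa+\left(\frac{v\,\kappa^2}{\lambda^2\log(1/\kappa)}\right)^{1/3}.$$

**Theorem 1.** *In the model of Section II, with product codewords and $\lambda\ge\lambda_0>1$,*
$$1-C_\emptyset\asymp\delta(\sigma^2+1/\lambda).$$

**Theorem 2.** *Under the same assumptions, $1-C_{AD}\asymp\kappa$ and $1-C_A\gtrsim\delta(\sigma^2)$. If service is exponential, then also $1-C_D\gtrsim\delta(1/\lambda)$.*

Since $C_A,C_D\ge C_\emptyset$, these theorems give the last three rows of the table. They are proved in Sections IV and V. The first row is treated in Section VI. All the lower bounds on the loss start from the following lemma.

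**Lemma 1.** *For any $\lambda$ and $T$, suppose $C_T>1-\epsilon$ with $0<\epsilon\le1/4$. Then $\epsilon\ge\kappa/(2+\beta)$, and there are arbitrarily long codes with*
$$\mathbf E|\mathcal E|\le\epsilon n,\qquad \mathbf ED_n-n\le2\epsilon n,\qquad I(M;V|T)\ge n-3n\epsilon\log(1/\epsilon).$$

Note that $\mathbf ED_n-n$ is the expected idle time.

*Proof.* Fano's inequality and the Holevo bound give arbitrarily long codes with
$$(1-\epsilon)\mathbf ED_n\le I(M;Y|T)\le I(M;Y|T,\mathcal E)\le n-\mathbf E|\mathcal E|.$$
As $\mathbf ED_n\ge n$, the first two bounds follow.

Next, $I(M;Y|T)\le I(M;V,\mathcal E|T)\le I(M;V|T)+H(\mathcal E)$. By subadditivity and concavity, $H(\mathcal E)$ is at most $n$ times the binary entropy of $\epsilon$, and so at most $2n\epsilon\log(1/\epsilon)$. This gives the third bound.

Finally, $W_i\ge S_i$. The inequality $1-e^{-x}\ge x/(1+x)$ and Cauchy–Schwarz give
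$$\mathbf E[1-e^{-\kappa S}]\ge\kappa\,\mathbf E\frac S{1+S}\ge\frac{\kappa}{\mathbf E[S(1+S)]}\ge\frac\kappa{2+\beta}.\tag{3}$$
Hence $\epsilon\ge\kappa/(2+\beta)$. ∎

### B. Remarks

The following heuristic explains the form of $\delta$. It is not used in the proofs.

Put $v=\sigma^2+1/\lambda$. Over $L$ slots, the arrival and service clocks drift apart by about $K=\sqrt{vL}$. The server can correct this drift once every $L$ slots. If the sender spreads about $\lambda$ copies of each symbol over a time span $K$, a suitable copy of age $K/\lambda$ is available. Decoherence then costs $\kappa K/\lambda$ per slot.

The receiver must learn about one bit per correction. Erasures of density $\epsilon$ can carry $\epsilon\log(1/\epsilon)$ bits per slot in their positions. Setting $\epsilon\approx\kappa K/\lambda$ and $1/L\approx\epsilon\log(1/\epsilon)$ gives the second term of $\delta$.

Theorem 1 also quantifies the effect of service jitter, which was a design question in [1]. Without timestamps, the loss reaches order $\kappa$ when $\lambda$ reaches order $(\kappa\log(1/\kappa))^{-1/2}$ for a fixed service law with $\sigma>0$. For deterministic service, the threshold has order $(\kappa\log(1/\kappa))^{-1/3}$.

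## IV. A Lower Bound for All Disciplines

**Proposition 1.** *Let $\lambda\ge1$. Then $1-C_T\gtrsim\delta(v)$ in each of the following cases:*

*(a) $T=\mathbf A$ and $v=\sigma^2$;*

*(b) $T$ is empty and $v=1/\lambda$;*

*(c) $T=D^n$, service is exponential, and $v=1/\lambda$.*

We have $C_\emptyset\le C_A$ and $\delta(\sigma^2+1/\lambda)\le\delta(\sigma^2)+\delta(1/\lambda)$. So Proposition 1 and Lemma 1 give all the lower bounds on the loss in Theorems 1 and 2.

It would not suffice to show that the schedule $\Pi$ has large entropy. If the sender repeats symbols, different schedules can produce the same output. The next lemma shows that repetition is essentially the only such freedom.

Divide the first $L\lfloor n/L\rfloor$ slots into consecutive *frames* $F_1,F_2,\dots$ of length $L$. Let $\Pi_k$ and $V_k$ be the restrictions of $\Pi$ and $V$ to $F_k$, and put $\mathcal H_k=(T,\Pi_1,\dots,\Pi_{k-1})$.

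**Lemma 2.** *Suppose $I(M;V|T)\ge n-\Delta$. For each $k$ there is a partial function $\ell_k$ from qubit indices to $F_k$, determined by $\mathcal H_k$, such that*
$$\sum_k\Big(1-\mathbf P\big[\ell_k(\Pi(i))=i\text{ for all }i\in F_k\big]\Big)\le64\Delta.$$

We call $\ell_k(j)$ the *label* of qubit $j$.

*Proof.* For a tuple $s=(s(i))_{i\in F_k}$ of distinct indices, let $\omega_s$ be the joint state of $M$ and the qubits $s(i)$, taken in this order. Let $\nu_s$ be its marginal on the $L$ qubits. Put $\bar\omega_k=\mathbf E[\omega_{\Pi_k}|\mathcal H_k]$.

Since $M$ is independent of $(\Pi,T)$, data processing and the chain rule give
$$\sum_k\mathbf E\,\mathsf D(\omega_{\Pi_k}\|\bar\omega_k)=\sum_kI(\Pi_k;V_k|M,\mathcal H_k)\le\sum_kI(\Pi_k;V|M,\mathcal H_k)\le H(V|M,T)\le\Delta.$$
Independence also gives $H(V|\Pi,T)\ge I(M;V|\Pi,T)\ge I(M;V|T)$. By subadditivity,
$$\sum_k\mathbf E\,\mathsf D(\nu_{\Pi_k}\|2^{-L}\mathbb 1)=\sum_k\big(L-H(V_k|\Pi,T)\big)\le n-H(V|\Pi,T)\le\Delta.$$

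Given $\mathcal H_k$, call $s$ *good* if $\mathsf D(\omega_s\|\bar\omega_k)$ and $\mathsf D(\nu_s\|2^{-L}\mathbb 1)$ are both at most $1/32$. By Markov's inequality,
$$\sum_k\mathbf P[\Pi_k\text{ is not good}]\le64\Delta.$$
The quantum Pinsker inequality bounds the trace distance, meaning half the trace norm, by $\sqrt{(\ln2)\mathsf D/2}$. So for a good tuple both trace distances are less than $1/9$.

Suppose two good tuples satisfy $s(i)=s'(i')$ with $i\ne i'$. Consider the test that reads $M$ and projects slot $i'$ onto $\psi_{M,s(i)}$. It accepts $\omega_{s'}$ with certainty, and $\omega_s$ is within trace distance $2/9$ of $\omega_{s'}$. Hence
$$f:=\mathbf E\,|\langle\psi_{M,s(i)}|\psi_{M,s(i')}\rangle|^2\ge7/9.$$
Now project slots $i$ and $i'$ onto their symmetric subspace. This test accepts $\nu_s$ with probability $(1+f)/2\ge8/9$, and accepts the maximally mixed state with probability $3/4$. The difference exceeds $1/9$, a contradiction.

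Thus all good tuples that contain an index $j$ place it in the same slot. Define $\ell_k(j)$ to be that slot. ∎

*Proof of Proposition 1.* We show that a labelling cannot anticipate the fluctuations within a frame, unless qubits wait for a long time.

Take any $\epsilon>1-C_T$. We must show $\epsilon\gtrsim\delta(v)$. Since $\delta(v)\lesssim1$, we may assume that $\epsilon$ is smaller than a constant depending on $\beta$. Lemma 1 gives $\epsilon\gtrsim\kappa$, so we may also assume $v>0$. Set
$$L=2\left\lfloor\frac{10^{-4}}{\epsilon\log(1/\epsilon)}\right\rfloor,\qquad w=\frac{100\epsilon}\kappa\gtrsim1.$$
It suffices to prove
$$\lambda w\gtrsim\sqrt{vL}.\tag{4}$$
Indeed, (4) gives $\epsilon^3\log(1/\epsilon)\gtrsim v\kappa^2/\lambda^2$, and $\log(1/\epsilon)\lesssim\log(1/\kappa)$. If $w>L/8$, then (4) holds because $\lambda\ge1$ and $v\le\beta$. So assume $w\le L/8$.

*A typical frame.* Take a long code from Lemma 1, and apply Lemma 2 with $\Delta=3n\epsilon\log(1/\epsilon)$. Choose a frame $k$ uniformly at random. It occupies the time interval $(t,D_{kL}]$, where $t=D_{(k-1)L}$. All conditioning below includes $k$.

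Consider five conditions. The stated failure probabilities hold up to $o(1)$ as $n\to\infty$.

1. Every qubit served in the frame is served in its labelled slot. This fails with probability at most $192L\epsilon\log(1/\epsilon)<0.04$.
2. At most $L/4$ slots have $W_i>w$. Each such slot is erased with probability at least $1-e^{-100\epsilon}\ge50\epsilon$, so their expected fraction is at most $1/50$. The condition fails with probability at most $0.08$.
3. The idle time in the frame is at most $1$. This fails with probability at most $2\epsilon L<0.01$.
4. The first $L/2$ service times sum to at least $L/4$. By Chebyshev's inequality, this fails with probability at most $8\beta/L<0.01$.
5. At most $20\lambda L$ qubits arrive during the frame. Optional stopping gives $\mathbf EN(D_n)=\lambda\mathbf ED_n$, so this fails with probability at most $(1+2\epsilon)/20<0.06$.

All five hold with probability at least $3/4$.

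Let $t+\Gamma_r$ be the time of the $r$th arrival after $t$. If that qubit has a label, let $i_r\in\{1,\dots,L\}$ be the position of the label within the frame. Let $\Sigma_i$ be the sum of the first $i$ service times of the frame. Define
$$\mathcal I_r=\begin{cases}[\Sigma_{i_r}-w,\ \Sigma_{i_r}+1]&\text{in cases (a) and (b)},\\ [D_{(k-1)L+i_r}-t-w,\ D_{(k-1)L+i_r}-t]&\text{in case (c)}.\end{cases}$$
Call $r$ a *hit* if $i_r$ is defined, $i_r>L/2$, $\Gamma_r\ge L/8$ and $\Gamma_r\in\mathcal I_r$. Let $\mathcal A$ be the event that at least $L/4$ of the indices $r\le20\lambda L$ are hits.

Under the five conditions, at least $L/4$ slots in the second half of the frame have $W_i\le w$. Each ends no earlier than $t+L/4$, so its qubit arrived no earlier than $t+L/8$. Each therefore gives a hit, and $\mathbf P(\mathcal A)\ge3/4$.

On the other hand, if each $r$ is a hit with probability $\lesssim w/\sqrt{vL}$, then Markov's inequality gives
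$$\mathbf P(\mathcal A)\lesssim\lambda w/\sqrt{vL},\tag{5}$$
and (4) follows. We now treat the three cases.

*Case (a).* Condition on $U$, $\mathbf A$ and the service times of earlier frames. This fixes $\Gamma_r$ and $i_r$, and leaves the service times of the frame i.i.d. By (2) and the Berry–Esseen theorem, the distribution function of $(\Sigma_i-i)/(\sigma\sqrt i)$ is within $\beta^{3/4}/\sqrt i$ of the standard normal one. For $i>L/2$, the probability that $\Sigma_i$ lies in a given interval of length $w+1$ is therefore $\lesssim w/(\sigma\sqrt L)$. This proves (5).

*Case (b).* Condition on $U$, all service times and the arrivals up to $t$. This fixes $i_r$ and $\mathcal I_r$. By the strong Markov property, the later arrivals are Poisson. For $x\ge L/8$, the density of $\Gamma_r$ at $x$ is
$$\lambda\,\mathbf P[\mathrm{Poi}(\lambda x)=r-1]\lesssim\sqrt{\lambda/x}\lesssim1/\sqrt{vL},$$
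by Stirling's formula. This proves (5).

*Case (c).* Condition on $U$, $D^n$ and the arrivals up to $t$. From these, the beginning times, service times and served qubits of all earlier slots can be computed recursively. So $i_r$ and $\mathcal I_r$ are fixed, and $\mathcal A$ depends only on the arrivals during the frame. If those arrivals were conditionally Poisson, the calculation in (b) would give (5). We show that they are nearly Poisson, following the idea in [9].

Given $(U,\mathbf A)$, the vector $D^n$ has density $\exp(-\sum_i(D_i-B_i))$ on its support. The first $n$ points of a unit-rate Poisson process have density $\exp(-D_n)$. The natural logarithm of the ratio is the total idle time. Hence
$$I(\mathbf A;U,D^n)=I(\mathbf A;D^n|U)\le2\epsilon n\ \text{ nats}.$$
The left side is the mean relative entropy of the law of $\mathbf A$ given $(U,D^n)$, with respect to the Poisson law.

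Given $(U,D^n)$, the frames are fixed disjoint intervals, and the Poisson law is a product over them. Apply the chain rule for relative entropy along these intervals. For a uniformly chosen frame and large $n$, the conditional law of its arrivals has mean relative entropy at most $3\epsilon L<0.01$ nats from the Poisson law. By Pinsker's and Jensen's inequalities, the mean total variation distance is less than $1/4$. Thus $1/2\le\mathbf P(\mathcal A)-1/4\lesssim\lambda w/\sqrt{vL}$, which proves (4). ∎

## V. A Discipline that Meets the Bound

**Proposition 2.** *For $\lambda\ge\lambda_0>1$, we have $1-C_\emptyset\lesssim\delta(\sigma^2+1/\lambda)$ and $1-C_{AD}\lesssim\kappa$. Both bounds are attained by encoding and measuring in a fixed basis.*

The construction has three parts. The server tracks the drift between arrivals and services with a coarse counter. It chooses which symbols to serve using only that counter. It then reports the counter through the positions of deliberate erasures.

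### A. Tracking the Drift

The counter must be accurate at every step, yet cost only a constant number of bits per frame. Reporting the exact time of each threshold crossing would cost an extra logarithm. We avoid this by using tighter thresholds at times that have shorter descriptions.

**Lemma 3.** *Let $Z_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are i.i.d. with mean zero and $0<\tau=(\mathbf E\xi_1^4)^{1/4}<\infty$. Let $L$ be a power of two and $K=\tau\sqrt L$. There are integers $c_0=0,c_1,\dots$, with $c_i$ a function of $Z_1,\dots,Z_i$, such that*
$$|Z_i-Kc_i|\le K\quad\text{for all }i.$$
*The increments of $c$ in the $k$th frame of $L$ steps have a prefix-free description of length at most $\Lambda_k$. The $\Lambda_k$ are i.i.d., and their mean is at most an absolute constant $\gamma\ge1$.*

*Proof.* Define the *level* $j(i)$ as the least $j\ge0$ such that $L2^{-j}$ divides $i$. Put $\theta_j=K(1-2^{-1-j/8})$, so that $K/2=\theta_0<\theta_1<\dots<K$.

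If $|Z_i-Kc_{i-1}|\le\theta_{j(i)}$, set $c_i=c_{i-1}$. Otherwise *reset* $c_i$ to the integer nearest to $Z_i/K$. The error $|Z_i-Kc_i|$ is always at most $\theta_{j(i)}$, and it is at most $K/2$ after a reset.

For $i\ge1$ of level $j$, put
$$i'=i-L2^{-j},\qquad O_i=\max_{i'\le l\le i}|Z_i-Z_l|,\qquad y_i=23\cdot2^{j/8}O_i/K.$$
These depend only on the increments in the frame containing $i$. We have $\mathbf EZ_l^4\le3l^2\tau^4$. Doob's maximal inequality, applied to the reversed increments, gives $\mathbf EO_i^4\le3(4/3)^4K^44^{-j}$. Hence $\mathbf Ey_i^4=O(2^{-3j/2})$.

Suppose a reset occurs at a time $i$ of level $j\ge1$. Let $l$ be the last reset in $(i',i)$, or $l=i'$ if there is none. Then $c_l=c_{i-1}$. The error at $l$ is at most $\theta_{j-1}$, because $i'$ has level at most $j-1$. Therefore
$$O_i\ge|Z_i-Z_l|>\theta_j-\theta_{j-1}>K2^{-j/8}/23,$$
so $y_i>1$.

Describe each reset by its level in unary, its position among the times of that level in $j$ bits, its sign, and its size in unary. A flag bit says whether another reset follows. The size is at most $2+O_i/K$. So a reset at level $j\ge1$ takes $O((j+2)y_i^4)$ bits, and a reset at the single time of level $0$ takes $O(1+y_i^4)$ bits.

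We may therefore take $\Lambda_k$ to be an absolute constant times $1+\sum_i(j(i)+2)y_i^4$, with the sum over frame $k$. A frame has at most $2^j$ times of level $j$, so
$$\mathbf E\Lambda_k=O\Big(\sum_{j\ge0}(j+2)2^{-j/2}\Big)=O(1).\qquad∎$$

### B. Choosing the Qubits

Put
$$m=\max(1,\lfloor\lambda/2\rfloor),\qquad\rho=\lambda/m,\qquad\eta=(\rho-1)/2,\qquad v=\sigma^2+1/\lambda.$$
Then $\min(\lambda_0,2)\le\rho<4$, so $\eta\gtrsim1$. Group the arrivals into consecutive *batches* of $m$ qubits.

The server idles until a deterministic time $t_0$ and then works continuously. In this section we therefore write $D_i=t_0+S_1+\dots+S_i$, including $D_0=t_0$. Let $G_i=N(D_i)/m$. Batch $b$ has fully arrived by time $D_i$ exactly when $b\le G_i$.

The process $Z_i=G_i-G_0-\rho i$ is a mean-zero random walk. A Poisson variable of mean $\mu$ has fourth central moment $\mu+3\mu^2$. So the increments of $Z$ satisfy
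$$\tau\le\frac{\lambda\,(\mathbf E(S-1)^4)^{1/4}+(\lambda+3\lambda^2\mathbf ES^2)^{1/4}}m\lesssim\sqrt v\lesssim1.\tag{6}$$

Fix $K\ge0$, and set $h=\lceil(2K+1)(1+1/\eta)/m\rceil$. To send a binary word $x_1,x_2,\dots$, the sender fills batch $b$ with the basis states
$$x_b,\ x_{b-h},\ \dots,\ x_{b-(m-1)h},$$
where $x_u=0$ for $u\le0$. Thus symbol $u\ge1$ has a copy in each of the batches $u,u+h,\dots,u+(m-1)h$.

Suppose that at time $D_i$ the server holds an integer $a_i$ with
$$G_i-2K-1\le a_i\le G_i.\tag{7}$$
Let $u_{i+1}$ be the largest integer at most $a_i$ that is not among $u_1,\dots,u_i$. In slot $i+1$, the server serves the copy of symbol $u_{i+1}$ from the latest complete batch that contains one. Such a copy exists whenever $u_{i+1}\ge1$. The indices $u_i$ are distinct and are determined by the sequence $(a_i)$ alone.

**Lemma 4.** *There are a stationary ergodic sequence $(\bar W_i)$ and an almost surely finite variable $\Xi$, whose laws do not depend on $t_0$, with the following properties. For all $i\ge1$, we have $u_i\ge G_0-\Xi$, and $W_i\le\bar W_i$ whenever $u_i\ge1$. Moreover,*
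$$\bar w:=\mathbf E\bar W_1\lesssim1+K/\lambda.$$

*Proof.* Since $u_{i+1}\ge a_i-i$, we can take $\Xi=2K+1+\sup_{i\ge0}[i-(G_i-G_0)]$. This is finite because $\rho>1$.

Extend the Poisson process to negative times and the service times to non-positive indices, and extend $D_i$ and $G_i$ accordingly. Define
$$\Phi_i=\sup_{d\in\{0,1,\dots\}}\big[(1+\eta)d-(G_i-G_{i-d})\big],\qquad\Psi_i=\sup_{s\ge0}\big[\lambda s/2-N(D_i-s,D_i]\big].$$

Kingman's bound [15] states that a random walk with drift $-\eta$ and step variance $z$ has expected supremum at most $z/(2\eta)$. So $\mathbf E\Phi_i\le\tau^2/(2\eta)\lesssim1$. Also, $\exp(\lambda s/2-N(D_i-s,D_i])$ is a supermartingale in $s$, because $1-e^{-1}>1/2$. So $\mathbf P[\Psi_i>x]\le e^{-x}$ and $\mathbf E\Psi_i\le1$.

Write $u=u_{i+1}$ and $d=a_i-u$. Each of $u+1,\dots,a_i$ equals some $u_{j+1}$ with $j<i$, and for that $j$ we have $G_j\ge a_j>u$. Since $G$ is nondecreasing, $G_{i-d}\ge u$. This also holds when $d=0$. By (7),
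$$(1+\eta)d-\Phi_i\le G_i-G_{i-d}\le G_i-u\le d+2K+1.$$
It follows that $d\le(2K+1+\Phi_i)/\eta$, and hence $G_i-u\le mh+\Phi_i/\eta$.

Let $b$ be the batch used. Either $b+h>G_i$, or $b=u+(m-1)h$. In both cases, $G_i-b\le h+\Phi_i/\eta$. If the served qubit arrived at time $D_i-s$, then
$$\lambda s/2-\Psi_i\le N(D_i-s,D_i]\le m(G_i-b+1).$$
As $1\le m\le\lambda$, we obtain
$$W_{i+1}\le\bar W_{i+1}:=S_{i+1}+2(h+1+\Psi_i+\Phi_i/\eta).$$

The slots, each with its duration and the arrivals inside it, form an i.i.d. sequence. The variable $\bar W_i$ is a fixed function of its $i$th shift, so $(\bar W_i)$ is stationary and ergodic. Finally, $h\lesssim1+K/\lambda$. ∎

### C. Signalling with Erased Qubits

*Proof of Proposition 2.* Write $\delta=\delta(v)$. We have $\delta\lesssim\kappa^{2/3}$. So if $\delta>\sqrt\kappa$, then $\kappa\gtrsim1$ and both claims are trivial. Otherwise, let $q=2^p$ be the least power of two with $q\ge1/\delta$. Then $p\ge\frac12\log(1/\kappa)$.

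Let $L$ be the least power of two with $L\ge2\gamma q/p$. Apply Lemma 3 to $Z$, with $K=\tau\sqrt L$, and put
$$a_i=\lfloor G_0+\rho i+K(c_i-1)\rfloor.$$
These integers satisfy (7). Thus $N(t_0)$ and $c_1,\dots,c_i$ determine $u_1,\dots,u_{i+1}$.

Keep these parameters fixed, let $n\to\infty$ through multiples of $Lq^2$, and take $t_0=4n/q$. Below, *with high probability* means with probability tending to one.

*The discipline.* Divide the $n$ slots into $q$ equal *stages*, and each stage into *windows* of $q$ slots. By the law of large numbers, with high probability the description of $c$ in every stage has length at most
$$\frac{2\gamma n}{qL}\le\frac{pn}{q^2}.$$
This is $p$ bits for each window of a stage.

At the end of each stage except the last, the server pads the description with zeros to length $pn/q^2$ and cuts it into $p$-bit words. Each word designates one slot, called a *pulse*, in the corresponding window of the next stage. In a pulse, the server serves an unused qubit that arrived before $t_0/2$, in place of the copy of symbol $u_i$. The index $u_i$ still counts as used. So pulses change neither the departure times nor the choices in other slots.

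With high probability, the following all hold.

- At least $n/q$ qubits arrive before $t_0/2$, since their mean number is $2\lambda n/q$. Also $N(t_0)\le2\lambda t_0$.
- All $u_i$ exceed $N(t_0/2)/m+1$, by Lemma 4. Hence the early qubits are never needed for data.
- Every pulse is erased. The probability that some pulse survives is at most $ne^{-\kappa t_0/2}$.
- The number of erasures is at most $e^*=n(2/q+\kappa\bar w)$.

For the last point, realize the erasure of slot $i$ as the event $\zeta_i\le W_i$, with $\zeta_i$ i.i.d. exponential of rate $\kappa$. Outside the pulses, this event implies $\zeta_i\le\bar W_i$, which has probability at most $\kappa\bar w$. Now apply the ergodic theorem, and add at most $n/q$ pulses.

If a description does not fit, or the rule requests an unavailable qubit, the server switches to work-conserving FIFO service of the unserved qubits. In every case, the actual finishing time is at most $t_0+A_n+\sum_{i\le n}S_i$, whose second moment is $O(n^2)$. The switch has vanishing probability. By Cauchy–Schwarz, the expected finishing time is at most $t_0+n+o(n)$.

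*The code.* Draw $2^{\lfloor n-2n/q-2e^*\rfloor}$ independent words of i.i.d. uniform bits. If this exponent is not positive for large $n$, the first inequality in (8) below is trivial.

The receiver measures each output in the basis $\{|0\rangle,|1\rangle,|?\rangle\}$. It declares an error if it sees more than $e^*$ erasures. Otherwise it considers all *hypotheses*, each consisting of a value of $N(t_0)$ that is at most $2\lambda t_0$ and a subset of the erased slots, proposed as the pulses. There are at most $(2\lambda t_0+1)2^{e^*}$ of them.

The receiver keeps the hypotheses that parse correctly and yield positive indices $u_1,\dots,u_{n-n/q}$. It looks for a unique word that, under some retained hypothesis, matches all unerased outputs in the first $q-1$ stages.

With high probability, the transmitted word matches under the true hypothesis. Any other word is independent of the output. Since the indices $u_i$ are distinct, it matches under a given hypothesis with probability at most $2^{-(n-n/q-e^*)}$. The probability of any false match is therefore at most $(2\lambda t_0+1)2^{-n/q}$, which tends to zero. So some deterministic choice of words has vanishing error probability.

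*The rate.* We have shown that $C_\emptyset\ge(1-6/q-2\kappa\bar w)/(1+4/q)$. Hence
$$1-C_\emptyset\le10/q+2\kappa\bar w\lesssim\delta+\kappa K/\lambda.\tag{8}$$
By (6) and the choices of $L$ and $q$,
$$\left(\frac{\kappa K}\lambda\right)^2\lesssim\frac{\kappa^2vq}{\lambda^2p}\lesssim\frac{\kappa^2v}{\lambda^2\delta\log(1/\kappa)}\le\delta^2.$$
This proves $1-C_\emptyset\lesssim\delta$.

For $C_{AD}$, take $K=0$, $a_i=\lfloor G_i\rfloor$ and $t_0=\sqrt n$, and use no pulses. The receiver computes every $u_i$ from the timestamps. The same random coding argument, with a single hypothesis, gives $1-C_{AD}\le\kappa\bar w\lesssim\kappa$. ∎

This completes the proofs of Theorems 1 and 2.

## VI. Queues without Overload

In the range of arrival rates considered in [1], FIFO already attains the best order. The square root is the familiar scale of critically loaded queues with abandonment [16]. We give a direct proof that covers every discipline.

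**Theorem 3.** *In the model of Section II, if $\lambda\le1$, then $1-C_{AD}\gtrsim\sqrt\kappa$.*

Together with (1), this gives the first row of the table.

*Proof.* The server needs a stock of intact qubits to get through shortages of arrivals, and this stock decays.

Take $\epsilon>1-C_{AD}$. We may assume $\epsilon\le1/4$ and take a long code from Lemma 1. Realize the erasures by giving each qubit an independent exponential lifetime of rate $\kappa$, starting at its arrival.

Let $Q_i$ be the number of intact, unserved qubits at time $D_i$. By (3), the expected number of these that are erased during $(D_i,D_{i+1}]$ is at least $\kappa\mathbf EQ_i/(2+\beta)$. A qubit counted in this way is counted once and is not delivered intact. Hence
$$\frac\kappa{2+\beta}\sum_{i<n}\mathbf EQ_i\le\mathbf EN(D_n)-(n-\mathbf E|\mathcal E|)\le3\epsilon n.\tag{9}$$

Put $L=\lceil1/\kappa\rceil$, and consider slots $i+1,\dots,i+L$. Let $e_i$ count their erasures. Let $J_i$ count the arrivals during these services, and $J_i'$ the arrivals during idle time in $(D_i,D_{i+L}]$. Counting intact deliveries gives
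$$(L-J_i)^+\le Q_i+J_i'+e_i.\tag{10}$$

Given the service times, $J_i$ is Poisson with mean $\lambda(S_{i+1}+\dots+S_{i+L})$. The function $\mu\mapsto\mathbf E(L-\mathrm{Poi}(\mu))^+$ is convex and decreasing. By Jensen's inequality and $\lambda\le1$,
$$\mathbf E(L-J_i)^+\ge\mathbf E(L-\mathrm{Poi}(L))^+=L\,\mathbf P[\mathrm{Poi}(L)=L]\gtrsim\sqrt L.$$

Sum (10) over $0\le i\le n-L$. Each erasure and each idle period is counted at most $L$ times. The expected number of arrivals during idle time is $\lambda(\mathbf ED_n-n)\le2\epsilon n$. With (9), we get
$$(n-L+1)\sqrt L\lesssim\epsilon n/\kappa+L\epsilon n.$$
Letting $n\to\infty$ yields $\epsilon\gtrsim\sqrt\kappa$. ∎

## VII. Concluding Remarks and Future Work

The square-root loss of [1] is optimal in order when the arrival rate does not exceed the service rate. A fixed overload reduces it to $\kappa^{2/3}/\log^{1/3}(1/\kappa)$ without timestamps, and no discipline in our class does better with product codewords. Timestamps do not affect the FIFO erasure capacity, but they change the exponent once an overloaded server may schedule.

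Several questions remain open. Our bounds match only up to constants, and they do not describe the transition as $\lambda$ decreases to one with $\kappa$. Lemma 2 uses the product form of the codewords, so we do not know whether entangled codewords can beat Theorem 1. A server that can detect erasures in its buffer is also outside our model. It could choose an intact copy of a repeated symbol, and its least loss may have a different exponent.
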